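# A method with compression for distributed cocoercive variational inequalities that pays only for rotation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed variational inequalities with $n$ devices in dimension $d$, where the local operators are $\ell$-cocoercive and their average is $\mu$-strongly monotone. Medyakov, Molodtsov and Beznosikov proved that MARINA, with a suitable compressor, halves the expected squared residual using $O(1+\kappa/n)$ transmitted vectors per device, where $\kappa=\ell/\mu$. We show that the polynomial dependence on conditioning can be confined to the rotational part of the problem.

Each device splits its operator into two parts. The first has a bounded rotation constant $\chi$ and may be arbitrarily ill-conditioned. The second has condition number $\kappa_N$. Our method needs $\tilde O\bigl(1+\chi d/n+\sqrt{\kappa_N/n}\bigr)$ vectors per device on average. A splitting always exists for which the cost is no worse than that of MARINA, up to one logarithm. For broad classes of problems without a potential, including saddle point problems with private couplings, the cost is polylogarithmic while earlier bounds are polynomial.

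## 1 Introduction

We consider the unconstrained variational inequality (VI)

$$\text{find } z^*\in\mathbb R^d \text{ with } F(z^*)=0,\qquad F=\frac1n\sum_{i=1}^nF_i, \tag{1}$$

where only device $i$ has access to $F_i$. The following two examples have no potential in general.

**Example 1 (equilibria built on data).** Let
$$F_i(z)=\nabla f_i(z)+\sum_jP_{ij}^\top A_{ij}(P_{ij}z).$$
Here $f_i$ is smooth and convex, the $P_{ij}$ are arbitrary data matrices, and each $A_{ij}$ is cocoercive and strongly monotone with condition number at most $\kappa_0$.

**Example 2 (saddle points with private couplings).** Consider
$$\min_x\max_y\ \frac1n\sum_{i=1}^n\bigl[f_i(x)+\varphi_i(x,y)-g_i(y)\bigr].$$
The functions $f_i,g_i$ are $L$-smooth and $\mu$-strongly convex, and $\varphi_i$ is convex-concave with $M$-Lipschitz gradient. The operators are $F_i=(\nabla f_i+\nabla_x\varphi_i,\ \nabla g_i-\nabla_y\varphi_i)$.

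The devices communicate through a server. As in [1], we count the real numbers sent by the devices and do not charge for the server's broadcasts. The *cost* is this count divided by $nd$, that is, the average number of vectors per device. A silent device costs nothing.

Theorem 1 of [1] and its corollary concern a compressor with variance parameter $\alpha$ and message size $\delta d$. They show that MARINA halves $\mathbb E\|F\|^2$ at cost

$$O\bigl(1+\delta\kappa(1+\alpha/n)\bigr),\qquad \kappa=\ell/\mu. \tag{2}$$

For $\alpha=n$ and $\delta=1/n$ this is $O(1+\kappa/n)$. In both examples, $\kappa$ can be huge because of the functions $f_i,g_i$ or the matrices $P_{ij}$, although these create no rotation. Our goal is to pay only logarithmically for such ill-conditioning.

## 2 Literature review

Costs in this section refer to reducing the error by a constant factor, with logarithms omitted.

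### 2.1 Methods with compression

DIANA [2] and MARINA [3] compress differences of gradients. For convex minimization, cost $1+\sqrt{\kappa/n}$ is attained with Nesterov acceleration [4] or local training [5] when $n\le d$.

Other work makes the dependence on conditioning logarithmic at the price of a dependence on $d$. Cost $1+d/n$ is known for linear systems and least squares [6, 7]. For sums of general convex functions of all $d$ variables, the cutting-plane bound of [7] is $d$.

### 2.2 Methods for variational inequalities

For cocoercive VIs, DIANA-SGDA [8] also has cost $1+\kappa/n$. ProxSkip-VIP [9] has cost $\sqrt\kappa$ when every local operator is quasi-strongly monotone. For $L$-Lipschitz operators, extragradient methods with variance reduction or compression have cost $1+L/(\mu\sqrt n)$ [10, 11]. Cutting-plane methods for monotone operators [12] have cost $d$ at best, because every device reports at every step. For Example 2, the finite-sum method of Jin, Sidford and Tian [13] has cost $1+\sqrt{L/(n\mu)}+M/(\mu\sqrt n)$.

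We borrow the following ideas:

- the anchor point of SVRG [14] and the shift update of DIANA [2];
- the resolvent step and dual potential of Point-SAGA [15], studied for monotone inclusions in [16];
- exponential weights on $\mathbb R^d$, analysed through relative entropy [17];
- sampling according to the current difference from an anchor [18];
- an outer proximal point loop [19].

The rotation constant is a variant of the classical notion of an angle-bounded operator [20].

## 3 Main results

- **New method.** The server maintains a log-concave density. Devices update it with randomly chosen soft cuts and with compressed resolvent corrections.
- **Improved theorem.** We obtain the same halving guarantee as [1] at cost
$$O\Bigl(\Bigl[1+\frac{\min\{\kappa_G,\ \chi(1+d\ln\kappa_G)\}}{n}+\delta(1+\alpha)\sqrt{\frac{\kappa_N}{n}}\Bigr]\log(\kappa_G+\kappa_N)\Bigr).$$
Here $F_i=G_i+N_i$ is any splitting as in Definition 2, $\kappa_G$ and $\kappa_N$ are the condition numbers of its parts, and $\chi\le\kappa_G$ is the rotation constant of the first part.
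- **Novelty.** The square-root term alone is what one expects from Point-SAGA. Our contribution is the middle term for operators with no potential, together with the fact that the two terms add. In Example 2 this replaces the term $\sqrt{L/(n\mu)}$ of [13] by $d/n$, up to logarithms, and leaves the coupling term unchanged.

## 4 Setup

We start from the assumptions of [1].

**Assumption 1.** Each $F_i$ is $\ell$-cocoercive: $\|F_i(u)-F_i(v)\|^2\le\ell\langle F_i(u)-F_i(v),u-v\rangle$ for all $u,v$.

**Assumption 2.** $F$ is $\mu$-strongly monotone: $\langle F(u)-F(v),u-v\rangle\ge\mu\|u-v\|^2$ for all $u,v$.

**Assumption 3.** The compressor satisfies $\mathbb E\,\mathcal C(u)=u$ and $\mathbb E\|\mathcal C(u)-u\|^2\le\alpha\|u\|^2$. Each call uses fresh randomness and outputs $\delta d$ numbers. The identity map, with $\alpha=0$ and $\delta=1$, is allowed.

We assume $n<2^d$. Otherwise the middle term of our bound is multiplied by $O(1+d^{-1}\log n)$. We write $t_+=\max\{t,0\}$ and $\|a\|_\Sigma^2=a^\top\Sigma a$. Recall that an $\ell$-cocoercive operator is $\ell$-Lipschitz, and that cocoercivity constants add under sums.

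**Definition 1.** A monotone operator $A$ has *rotation constant at most* $\chi\ge1$ if, for all $x,u,v$,

$$\langle A(u)-A(x),v-x\rangle\le\frac{\sqrt\chi}{2}\Bigl(\langle A(u)-A(x),u-x\rangle+\langle A(v)-A(x),v-x\rangle\Bigr). \tag{3}$$

Condition (3) involves no norm, so it is invariant under linear changes of variables.

**Lemma 1.**

1. An $\ell$-cocoercive, $m$-strongly monotone operator satisfies (3) with $\chi=\ell/m$.
2. The gradient of a differentiable convex function satisfies (3) with $\chi=4$.
3. For fixed $\chi$, property (3) is preserved by sums and by the map $A\mapsto P^\top A(P\,\cdot)+b$, for any matrix $P$ and vector $b$.

*Proof.* Fix $x$ and put $V(u)=\langle A(u)-A(x),u-x\rangle$.

For part 1, the left side of (3) is at most $\sqrt{\ell V(u)}\sqrt{V(v)/m}$. Now apply the AM–GM inequality.

For part 2, let $\phi(u)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle$. Convexity gives $0\le\phi\le V$. Hence
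$$\langle\nabla\phi(u),v-x\rangle=\langle\nabla\phi(u),v-u\rangle+V(u)\le\phi(v)-\phi(u)+V(u)\le V(v)+V(u).$$

For part 3, both sides of (3) are additive in $A$. The inequality for $P^\top A(P\,\cdot)+b$ is (3) for $A$ at the points $Px,Pu,Pv$. ∎

Throughout the rest of the paper, $\lambda=\mu/4$.

**Definition 2.** A *splitting with constants* $(\chi,\kappa_G,\kappa_N)$ is a decomposition $F_i=G_i+N_i$ into monotone operators such that, for every $i$:

- $G_i+\lambda I$ is $\lambda\kappa_G$-cocoercive and has rotation constant at most $\chi$;
- $N_i+\lambda I$ is $\lambda\kappa_N$-cocoercive.

Necessarily $\kappa_G,\kappa_N\ge1$. By part 1 of Lemma 1 we may, and do, take $\chi\le\kappa_G$. Each device chooses its decomposition locally.

Under Assumption 1, two splittings are always available:

- $G_i=0$ and $N_i=F_i$, with $\chi=\kappa_G=1$ and $\kappa_N=1+4\kappa$;
- $G_i=F_i$ and $N_i=0$, with $\kappa_G=1+4\kappa$ and $\kappa_N=1$.

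Thus Definition 2 adds no hypothesis to those of [1].

## 5 Method and convergence analysis

Set
$$\bar\kappa=\kappa_G+\kappa_N,\qquad D=\min\{\kappa_G/\chi,\ 1+d\ln\kappa_G\},\qquad \Lambda=\chi D,$$
$$\theta=\frac1{20\sqrt\chi},\qquad \beta=\sqrt{\frac{50\kappa_N}{n}},\qquad \gamma=\frac{10}{\lambda n\beta},\qquad J=\lceil\log_2(50\bar\kappa^2)\rceil .$$

**Algorithm 1 (outer loop).** Start from $\tilde z^0$. For $s=1,\dots,S$:

1. Put $v=\tilde z^{s-1}$ and collect $F(v)$. If $F(v)=0$, stay at $v$.
2. Define $\hat G_i(u)=G_i(u)+\lambda(u-v)$ and $\hat N_i(u)=N_i(u)+\lambda(u-v)$.
3. Set $w=v$, $h_i=\hat N_i(v)$ and $\Delta=\|F(v)\|^2/(2\lambda)$.
4. Repeat $J$ times: replace $(w,h)$ by the output of Algorithm 2, then halve $\Delta$.
5. Set $\tilde z^s=w$.

**Algorithm 2 (one epoch).** The input is an anchor $w$, local shifts $h=(h_1,\dots,h_n)$ and a level $\Delta$.

1. Every device sends $\hat G_i(w)+h_i$, and the server stores the mean $a_0$ of these vectors. It sets
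$$T=\frac{\Delta}{5D},\qquad \rho^2=\frac{\Delta}{\lambda D},\qquad p=\mathcal N(w,\rho^2I).$$
2. The server broadcasts the mean $z$ and covariance $\Sigma$ of $p$. Define $a_i,y_i,c_i$ by
$$a_i=\frac{\hat G_i(z)-\hat G_i(w)}{n},\qquad y_i+\gamma\hat N_i(y_i)=z+\gamma h_i,\qquad c_i=\hat N_i(y_i)-h_i .$$
3. Draw one of the following $2n+2$ actions, with probability proportional to its weight $r$.

| Action | Weight $r$ | Device $i$ sends | Function $\psi(u)$ |
|---|---|---|---|
| stop | $1$ | nothing | none |
| server step | $r_0=50\lVert a_0\rVert^2/(\lambda\Delta)$ | nothing | $\langle a_0,u-z\rangle$ |
| cut $i$ | $r_i=64\lVert a_i\rVert_\Sigma/(\theta T)$ | $a_i$ | $\langle a_i,u-z\rangle+\theta\langle a_i,u-z\rangle_+$ |
| refresh $i$ | $(1+\alpha)\beta$ | $m=\mathcal C(c_i)$ | $\frac1n\langle m,u-z\rangle$ |

4. On "stop", return $\bigl(z,(\hat N_i(y_i))_i\bigr)$. Otherwise multiply $p$ by $\exp(-\psi/(Tr))$ and normalize.
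5. After "refresh $i$", also add $m/(1+\alpha)$ to $h_i$ and $m/(n(1+\alpha))$ to $a_0$.
6. Go to step 2.

The point $y_i$ exists and is unique, since $I+\gamma\hat N_i$ is Lipschitz and strongly monotone. It needs to be computed only at "refresh $i$" and at "stop". The identity $a_0=\frac1n\sum_i(\hat G_i(w)+h_i)$ holds throughout the epoch.

The positive part in a cut is what removes the conditioning. It contracts $p$ in directions where the sampling noise is large, while (3) limits the damage it does near the solution.

**Drawing the action.** Only device $i$ knows $r_i$, but the weights need not be transmitted. Give each action an independent exponential variable with rate equal to its weight. The action with the smallest variable has the required distribution.

The server draws the variables of all actions other than cuts and announces their minimum. It then polls the devices in a fresh uniformly random order, in groups of sizes $1,2,4,\dots$, and announces the current minimum after each group. A device answers with its variable only if that variable is below the announced minimum.

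If the winning action is not a cut, nobody answers. Otherwise, condition on all the variables. A member of the group of nominal size $2^j$ answers only if it beats the $2^j-1$ devices of earlier groups, which has probability at most $2^{-j}$. So polling takes at most $\lceil\log_2(n+1)\rceil\le d$ numbers per cut in expectation.

We now analyse the method. The first step is to bound the normalizing constants.

**Lemma 2.** Let $p(u)\propto\exp\bigl(-\|u-w\|^2/(2\rho^2)-\phi(u)\bigr)$ with $\phi$ finite and convex. Let $z$ and $\Sigma$ be its mean and covariance.

1. For every $a$, $\ \ln\mathbb E_p\,e^{-\langle a,u-z\rangle}\le\rho^2\|a\|^2/2$.
2. For $a\ne0$, $\xi=\langle a,u-z\rangle/\|a\|_\Sigma$ and $0<\theta\le1/10$,
$$\ln\mathbb E_p\exp\Bigl(-\frac\theta{64}(\xi+\theta\xi_+)\Bigr)\le-\frac{\theta^2}{1024}.$$

*Proof.* By the Brascamp–Lieb inequality [21], every density of the stated form has covariance at most $\rho^2I$. The function $t\mapsto\ln\mathbb E_pe^{-t\langle a,u-z\rangle}$ and its derivative vanish at $t=0$. Its second derivative is the variance of $\langle a,u\rangle$ under a tilted density of the same form, so it is at most $\rho^2\|a\|^2$. This proves part 1.

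The variable $\xi$ is log-concave with mean $0$ and variance $1$. Such a variable has density at most $1$ and satisfies $\mathbb P(|\xi|>t)\le e^{1-t}$ [22, Section 5]. The density bound gives
$$\mathbb E\xi_+=\tfrac12\mathbb E|\xi|\ge\tfrac12\int_0^{1/2}(1-2t)\,dt=\tfrac18 .$$

The tail bound says that $|\xi|$ is stochastically dominated by $1+X$, where $X$ is standard exponential. Put $Y=\xi+\theta\xi_+$ and $\eta=\theta/64$. Then $|Y|\le1.1|\xi|$ and $t:=1.1\eta<0.002$. Therefore
$$\mathbb E\,Y^2e^{\eta|Y|}\le1.21\,\mathbb E(1+X)^2e^{t(1+X)}\le1.21\cdot\frac{5e^t}{(1-t)^3}\le8 .$$

Using $e^{-y}\le1-y+\frac12y^2e^{|y|}$ and $\ln x\le x-1$, we obtain
$$\ln\mathbb Ee^{-\eta Y}\le-\frac{\eta\theta}{8}+4\eta^2=-\frac{\theta^2}{1024}.\qquad∎$$

Every density in Algorithm 2 has this form, with $\phi$ convex and piecewise linear.

Fix an outer step and condition on $v$. The operator
$$H=\frac1n\sum_i(\hat G_i+\hat N_i)=F+2\lambda(\cdot-v)$$
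is $2\lambda$-strongly monotone and $\lambda\bar\kappa$-Lipschitz. Let $\bar z$ be its zero and put $\bar h_i=\hat N_i(\bar z)$. Define
$$V(u)=\frac1n\sum_i\langle\hat G_i(u)-\hat G_i(\bar z),u-\bar z\rangle,\qquad \operatorname{Err}(u,h)=V(u)+\frac1{\lambda\kappa_Nn}\sum_i\|h_i-\bar h_i\|^2 .$$

Definition 2 gives

$$\lambda\|u-\bar z\|^2\le V(u),\qquad \frac1n\sum_i\|\hat G_i(u)-\hat G_i(\bar z)\|^2\le\lambda\kappa_GV(u). \tag{4}$$

Within an epoch, let $\mathcal E_{\rm in}$ and $\mathcal E_{\rm out}$ be the values of $\operatorname{Err}$ at the input and the output. We use the nonnegative potential
$$\Phi=T\,\mathrm{KL}(Q\,\|\,p)+\frac{\gamma}{2\beta n}\sum_i\|h_i-\bar h_i\|^2,$$
where
$$Q=\mathcal N(\bar z,\sigma^2I),\qquad\sigma^2=\min\Bigl\{\rho^2,\frac{\chi\Delta}{\lambda\kappa_G}\Bigr\}.$$
By convention, "stop" leaves $\Phi$ unchanged.

**Lemma 3.** Consider one iteration of Algorithm 2. Let $W$ be the sum of all weights, $\mathcal E=\operatorname{Err}(z,h+c)$ and $R=\frac1n\sum_i\|c_i\|^2$. Conditionally on the past,

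$$W\,\mathbb E[\Phi^+-\Phi]\le-\frac{19}{20}\mathcal E-\frac\gamma4R-\frac{\theta^2T}{1024}\sum_{i=1}^nr_i+\frac{\mathcal E_{\rm in}+2\Delta}{20}. \tag{5}$$

*Proof.* The left side is the sum, over actions, of the weight times the expected change of $\Phi$. For an action with weight $r>0$, the change of $T\,\mathrm{KL}(Q\|p)$ multiplied by $r$ equals
$$\mathbb E_Q\psi+Tr\ln\mathbb E_p\,e^{-\psi/(Tr)} .$$
Note that $\rho^2/(2T)=5/(2\lambda)$. The bounds below also hold, trivially, for actions of weight zero.

*Server step.* By part 1 of Lemma 2, its contribution is at most
$$\langle a_0,\bar z-z\rangle+\frac{\Delta}{20}.$$

*Cut $i$.* By part 2 of Lemma 2, its contribution is at most
$$\langle a_i,\bar z-z\rangle+\theta\,\mathbb E_Q\langle a_i,u-z\rangle_+-\frac{\theta^2T}{1024}r_i .$$

*Refresh $i$.* We have $\mathbb Em=c_i$ and $\mathbb E\|m\|^2\le(1+\alpha)\|c_i\|^2$. By part 1 of Lemma 2, the entropy term contributes at most
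$$\frac1n\langle c_i,\bar z-z\rangle+\frac{5\|c_i\|^2}{2\lambda n^2\beta}=\frac1n\langle c_i,\bar z-z\rangle+\frac{\gamma}{4n}\|c_i\|^2 .$$
The shift term contributes at most
$$\frac\gamma n\langle h_i-\bar h_i,c_i\rangle+\frac\gamma{2n}\|c_i\|^2 .$$

*Linear terms.* The inner products with $\bar z-z$ add up to $-\langle g,z-\bar z\rangle$, where
$$g=a_0+\sum_{i=1}^na_i+\frac1n\sum_{i=1}^nc_i=\frac1n\sum_i\bigl(\hat G_i(z)+\hat N_i(y_i)\bigr).$$
Subtract $H(\bar z)=0$ from $g$ and use $z-\bar z=(y_i-\bar z)+\gamma c_i$. Cocoercivity of $\hat N_i$ then gives
$$\begin{aligned}\langle g,z-\bar z\rangle&=V(z)+\frac1n\sum_i\langle\hat N_i(y_i)-\bar h_i,y_i-\bar z\rangle+\frac\gamma n\sum_i\langle h_i+c_i-\bar h_i,c_i\rangle\\&\ge\mathcal E+\frac\gamma n\sum_i\langle h_i-\bar h_i,c_i\rangle+\gamma R .\end{aligned}$$

When all contributions are added, the terms $\langle h_i-\bar h_i,c_i\rangle$ cancel. We obtain

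$$W\,\mathbb E[\Phi^+-\Phi]\le-\mathcal E-\frac\gamma4R-\frac{\theta^2T}{1024}\sum_{i=1}^nr_i+\frac\Delta{20}+\theta\sum_{i=1}^n\mathbb E_Q\langle a_i,u-z\rangle_+ . \tag{6}$$

*Positive parts.* Write $u-z=(\bar z-z)+(u-\bar z)$. Monotonicity of $\hat G_i$ gives
$$n\langle a_i,\bar z-z\rangle\le\langle\hat G_i(w)-\hat G_i(\bar z),z-\bar z\rangle .$$
The right side of (3) is nonnegative, so (3) yields
$$\sum_{i=1}^n\langle a_i,\bar z-z\rangle_+\le\frac{\sqrt\chi}2\bigl(V(w)+V(z)\bigr).$$

Next, $\mathbb E_Q\langle a_i,u-\bar z\rangle_+=\sigma\|a_i\|/\sqrt{2\pi}$. By (4) and the choice of $\sigma$,

$$\sum_{i=1}^n\mathbb E_Q\langle a_i,u-\bar z\rangle_+\le\frac{\sqrt{\chi\Delta}}2\Bigl(\sqrt{V(w)}+\sqrt{V(z)}\Bigr)\le\frac{\sqrt\chi}4\bigl(2\Delta+V(w)+V(z)\bigr). \tag{7}$$

Since $V(w)\le\mathcal E_{\rm in}$ and $V(z)\le\mathcal E$, the last term of (6) is at most $(\mathcal E+\mathcal E_{\rm in}+\Delta)/20$. This proves (5). ∎

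Summing (5) over an epoch controls both the error and the number of messages.

**Lemma 4.** Suppose the input of an epoch satisfies $\mathbb E\,\mathcal E_{\rm in}\le\Delta$. Then the epoch stops almost surely, and $\mathbb E\,\mathcal E_{\rm out}\le\Delta/2$. In expectation, it makes

- $O(\Lambda)$ cuts;
- at most $(1+\alpha)\sqrt{50n\kappa_N}$ refreshes;
- $O(\bar\kappa+\sqrt{n\kappa_N})$ server steps.

*Proof.* We first bound the initial potential $\Phi_0$. Since $\sigma\le\rho$,

$$\mathrm{KL}\bigl(Q\,\|\,\mathcal N(w,\rho^2I)\bigr)\le\frac d2\Bigl(\ln\frac{\kappa_G}{\chi D}\Bigr)_++\frac{\|w-\bar z\|^2}{2\rho^2}\le\frac D2+\frac{D\,V(w)}{2\Delta}. \tag{8}$$

Indeed, the logarithm vanishes if $D=\kappa_G/\chi$. Otherwise it is at most $\ln\kappa_G\le D/d$, because $\chi D\ge1$. We also have $\gamma/(2\beta)=1/(10\lambda\kappa_N)$. Hence
$$\Phi_0\le\frac{\Delta+\mathcal E_{\rm in}}{10}.$$

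Let $K\le\infty$ be the number of iterations, including the stopping one. For a nonnegative quantity $X_k$ determined before the draw at iteration $k$, define
$$\mathcal S[X]=\mathbb E\sum_{0\le k<K}\frac{X_k}{W_k}.$$

An action of weight $r$ is drawn with probability $r/W_k$, so its expected number of occurrences is $\mathcal S[r]$. "Stop" has weight $1$ and occurs at most once. Hence $\mathcal S[1]\le1$, and the same holds conditionally on the input. In particular $\mathcal S[\mathcal E_{\rm in}]\le\Delta$.

Divide (5) by $W_k\ge1$ and move its negative terms to the left. Sum over $k<\min\{K,t\}$ and take expectations. All terms are nonnegative, and they are integrable by induction on $t$. Dropping the final potential and letting $t\to\infty$ gives

$$\frac{19}{20}\mathcal S[\mathcal E]+\frac\gamma4\mathcal S[R]+\frac{\theta^2T}{1024}\,\mathcal S\Bigl[\sum_{i=1}^nr_i\Bigr]\le\frac{2\Delta}{10}+\frac{3\Delta}{20}=\frac{7\Delta}{20}. \tag{9}$$

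Since $\theta^2T=\Delta/(2000\Lambda)$, the expected number of cuts is $O(\Lambda)$. The expected number of refreshes is
$$n(1+\alpha)\beta\,\mathcal S[1]\le(1+\alpha)\sqrt{50n\kappa_N}.$$

For server steps, $H(\bar z)=0$ gives
$$a_0=\frac1n\sum_i\Bigl[\bigl(\hat G_i(w)-\hat G_i(\bar z)\bigr)+(h_i+c_i-\bar h_i)-c_i\Bigr].$$
By (4), $\|a_0\|^2\le3(\lambda\kappa_G\mathcal E_{\rm in}+\lambda\kappa_N\mathcal E+R)$. Then (9) yields
$$\mathcal S[r_0]=O\Bigl(\bar\kappa+\frac1{\lambda\gamma}\Bigr)=O\bigl(\bar\kappa+\sqrt{n\kappa_N}\bigr).$$

Thus $\mathbb EK<\infty$. Finally, iteration $k$ stops with probability $1/W_k$, and its output then has error $\mathcal E_k$. So $\mathbb E\,\mathcal E_{\rm out}=\mathcal S[\mathcal E]\le7\Delta/19<\Delta/2$. ∎

We can now prove the main result.

**Theorem 1.** Let Assumptions 2 and 3 hold, and fix any splitting with constants $(\chi,\kappa_G,\kappa_N)$. Then every outer step of Algorithm 1 satisfies
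$$\mathbb E\|F(\tilde z^s)\|^2\le\frac12\,\mathbb E\|F(\tilde z^{s-1})\|^2 .$$
Its expected cost is

$$O\Bigl(\Bigl[1+\frac\Lambda n+\delta(1+\alpha)\sqrt{\frac{\kappa_N}n}\Bigr]\log\bar\kappa\Bigr),\qquad\Lambda=\min\{\kappa_G,\ \chi(1+d\ln\kappa_G)\}. \tag{10}$$

Its expected number of iterations is $O\bigl((\bar\kappa+(1+\alpha)\sqrt{n\kappa_N})\log\bar\kappa\bigr)$. All implied constants are absolute.

*Proof.* Condition on $v=\tilde z^{s-1}$ and assume $F(v)\ne0$. Cocoercivity of $\hat N_i$ and strong monotonicity of $H$ show that the input of the first epoch satisfies
$$\operatorname{Err}\bigl(v,(\hat N_i(v))_i\bigr)\le\langle H(v),v-\bar z\rangle\le\frac{\|F(v)\|^2}{2\lambda}.$$
So Lemma 4 applies to all $J$ epochs in turn. By (4), the final point $w$ satisfies
$$\mathbb E\|H(w)\|^2\le\lambda^2\bar\kappa^2\,\mathbb E\|w-\bar z\|^2\le\lambda\bar\kappa^2\,2^{-J}\,\frac{\|F(v)\|^2}{2\lambda}\le\frac{\|F(v)\|^2}{100}.$$

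Since $F(\bar z)=2\lambda(v-\bar z)$, monotonicity of $F$ gives $\langle v-\bar z,\bar z-z^*\rangle\ge0$. Therefore

$$\|v-\bar z\|\le\|v-z^*\|\le\|F(v)\|/\mu. \tag{11}$$

Using $2\lambda=\mu/2$ and $2\lambda\|w-\bar z\|\le\|H(w)\|$, we get
$$\|F(w)\|\le\|H(w)\|+2\lambda\|w-\bar z\|+2\lambda\|\bar z-v\|\le2\|H(w)\|+\tfrac12\|F(v)\| .$$
Minkowski's inequality now gives
$$\mathbb E\|F(w)\|^2\le(0.2+0.5)^2\|F(v)\|^2\le\tfrac12\|F(v)\|^2.$$

Collecting $F(v)$ and starting an epoch take $n$ vectors each. A cut takes at most two vectors in expectation, including polling, and a refresh takes $\delta$ vectors. Both complexity bounds follow from Lemma 4, together with $J=O(\log\bar\kappa)$ and $\Lambda\le\kappa_G$. ∎

**Corollary 1.1.** For $0<\varepsilon<\|F(\tilde z^0)\|$, take $S=\lceil\log_2(\|F(\tilde z^0)\|^2/\varepsilon^2)\rceil$. Then $\mathbb E\|F(\tilde z^S)\|^2\le\varepsilon^2$, and the expected cost is at most $S$ times (10).

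*Proof.* Apply Theorem 1 to each of the $S$ outer steps. ∎

**Remark 1 (comparison with [1]).** Under Assumption 1, take $G_i=0$ and use the cheaper of $\mathcal C$ and the identity. The bracket in (10) is then of order
$$1+\min\{1,\delta(1+\alpha)\}\sqrt{\kappa/n}\le2+\delta\kappa(1+\alpha/n).$$
So on every problem covered by [1], our cost exceeds (2) by at most a factor $O(\log 2\kappa)$.

Alternatively, take $N_i=0$ and the identity compressor. The resolvents are then explicit, and the devices evaluate $F_i$ only at broadcast points, as in MARINA. The bracket is of order $1+\min\{\kappa,\chi d\log2\kappa\}/n$.

**Remark 2 (weaker assumptions).** Assumption 2 is used only for the existence of a solution and in (11). It can be replaced by the error bound $\|F(z)\|\ge\mu\operatorname{dist}(z,Z^*)$, where the solution set $Z^*$ is nonempty. Take $z^*$ in (11) to be the solution nearest to $v$.

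**Remark 3 (effective dimension).** Suppose some symmetric matrix $B\succeq\lambda I$ satisfies
$$\|\hat G_i(u)-\hat G_i(u')\|^2_{B^{-1}}\le\langle\hat G_i(u)-\hat G_i(u'),u-u'\rangle\quad\text{for all } i,u,u'.$$
Then $d\ln\kappa_G$ can be replaced by $\ln\det(B/\lambda)$ in $D$ and $\Lambda$. The algorithm needs only this number, not the matrix.

To see this, note that nothing changes if $D=\kappa_G/\chi$. Otherwise, give the covariance of $Q$ the eigenvectors of $B$ and the eigenvalues $\min\{\rho^2,\chi\Delta/b_j\}$, where $b_j$ are the eigenvalues of $B$. This covariance is at most $\chi\Delta B^{-1}$, so (7) still holds. The logarithmic term in (8) is at most $\frac12\sum_j\ln(b_j/\lambda)\le D/2$. The covariance of $Q$ is used nowhere else.

## 6 Applications

We return to the two examples, using the identity compressor. The notation $\tilde O$ hides logarithms of condition numbers.

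**Example 1.** Suppose Assumption 2 holds, and take $G_i=F_i$. Lemma 1 gives $\chi\le\max\{4,\kappa_0\}$, so the cost is
$$\tilde O(1+\kappa_0d/n).$$
The smoothness of $f_i$, the data matrices and $\mu$ enter only through logarithms. The method uses only values of $F_i$. For $n\ge\kappa_0d$, a polylogarithmic number of vectors per device suffices.

**Example 2.** Take $G_i=(\nabla f_i,\nabla g_i)$ and $N_i=(\nabla_x\varphi_i,-\nabla_y\varphi_i)$. Then $\chi\le4$ and $\kappa_G=1+4L/\mu$. For $e=u-u'$ and $q=N_i(u)-N_i(u')$, monotonicity and $\|q\|\le M\|e\|$ give
$$\|q+\lambda e\|^2\le(M^2/\lambda+2\lambda)\langle q+\lambda e,e\rangle .$$
Thus we may take $\kappa_N=2+16M^2/\mu^2$, and the cost is
$$\tilde O\Bigl(1+\frac dn+\frac{M}{\mu\sqrt n}\Bigr).$$

For instance, let $d=n$, $M=\mu\sqrt n$ and $L=\mu n^3$, so that $\kappa$ is of order $n^3$. The guarantees compare as follows, with logarithms omitted for the earlier methods.

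| Method | Cost |
|---|---|
| Extragradient with variance reduction or compression [10, 11] | $n^{5/2}$ |
| MARINA [1], DIANA-SGDA [8] | $n^2$ |
| ProxSkip-VIP [9] | $n^{3/2}$ |
| Separable finite-sum minimax method [13] | $n$ |
| Cutting planes [12] | $n$ |
| **Theorem 1** | $\log^2n$ |

**Limitations.** We bound the average load per device, whereas [1] bounds the load of each device, and we do not reduce the number of iterations. The analysis assumes exact resolvents and exact moments of a log-concave density, so iterations are much more expensive than in MARINA. The absolute constants are large, and we report no experiments. We prove no matching lower bound. In particular, we leave open whether the linear dependence on $\chi$ can be improved.
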